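\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newcommand{\gw}{\Omega}
\newcommand{\gl}{\lambda}
\newcommand{\ve}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathscr{K}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\pp}{\mathsf{p}}
\newcommand{\re}{\operatorname{Re}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\begin{document}

\title[Obstructions to Inertial Manifolds for Nerve Equations]{Obstructions to Inertial Manifolds for Diffusive Hindmarsh-Rose Equations with Memristors}
\author{Claude}
\date{Autonomous unpublished manuscript}


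\begin{abstract}
We prove that, for open sets of kinetic parameters, the diffusive Hindmarsh-Rose equations with memristors have no finite-dimensional inertial manifold on an interval, for all but countably many lengths above an explicit threshold. The set of bounded complete trajectories, which any global attractor contains, then has infinite Assouad dimension and lies in no finite-dimensional Lipschitz manifold. The result holds for every analytic nerve model in which a threshold state connects to a resting state whose slowest variable gives negative feedback, under spectral conditions on these two states. It includes the bistable FitzHugh-Nagumo equations with weak recovery, for which the threshold length is sharp. On an arbitrary bounded Lipschitz domain we exclude $C^1$ manifolds and Lipschitz graphs, for all but countably many diffusion coefficients below a threshold.
\end{abstract}

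\maketitle

\section{\textbf{Introduction}}

The nerve models of Hodgkin and Huxley \cite{HH} (1952), FitzHugh \cite{FH} (1961), and Hindmarsh and Rose \cite{HR} (1984) have a common structure when they are posed on a spatially extended cell. The membrane potential diffuses, and every other variable obeys an ordinary differential equation at each point. A memristor, in the sense of Chua \cite{Chua} (1971), adds one more variable of the second kind. You \cite{You} proposed the diffusive Hindmarsh-Rose equations with memristors,
\begin{align}
u_t &= \eta \Delta u + a u^2 - b u^3 + v - w + J_e - k_1 \vp(\rho) u, \label{ueq}\\
v_t &= \alpha - \beta u^2 - v, \label{veq}\\
w_t &= q(u-u_e) - r w, \label{weq}\\
\rho_t &= u - k_2 \rho, \label{peq}
\end{align}
where $\vp(\rho)=c+\gamma\rho+\delta\rho^2$ and $u$ satisfies the Neumann condition on a bounded Lipschitz domain $\gw\subset\R^n$. The constants $c,\gamma,u_e$ are real and the others are positive. The simplest relative of this system is the FitzHugh-Nagumo system
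\begin{equation}\label{fhn}
u_t=\eta\Delta u+u-u^3-w,\qquad w_t=qu-rw .
\end{equation}

Marion \cite{M1} proved that a class of partly dissipative systems containing \eqref{fhn} has global attractors of finite fractal dimension. Global and exponential attractors of Hindmarsh-Rose systems are studied in \cite{PY,PYS,You}. Such results suggest that the permanent regimes of a neuron are governed by finitely many ordinary differential equations. The precise form of this expectation is an \emph{inertial manifold} \cite{FST,SY,Z}, a finite-dimensional Lipschitz manifold which contains the attractor and attracts all solutions exponentially. For a reaction-diffusion system on an interval in which every component diffuses, the spectral gap condition provides one. See \cite{Ku} for recent work in one space dimension. For partly dissipative systems the manifolds constructed in \cite{M2} are infinite-dimensional, since they do not reduce the nondiffusing variables.

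Several obstructions are known for other equations. They concern weakly damped wave equations \cite{MS1,MS2}, reaction-diffusion equations in high dimension \cite{MSS}, abstract parabolic equations \cite{EKZ}, nonlocal equations \cite{Ro}, and reaction-diffusion-advection systems on the circle \cite{KZ}. In these works the nonlinearity is designed or perturbed so as to create the obstruction.

In this paper we find an obstruction in the nerve equations themselves, with their given polynomial kinetics and already in one space dimension. We assume that the kinetics has a threshold state connected to a resting state, and that the slowest variable gives negative feedback at rest. The precise hypotheses are (H1)--(H3) of Section 2. They involve only the ordinary differential equation, and they determine a number $\nu_*>0$. Let $\mu_1$ be the first positive Neumann eigenvalue of $\gw$. We prove the following.

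\begin{enumerate}
\item On an interval, for all but countably many $\eta<\nu_*/\mu_1$, the attractor has no bi-Lipschitz embedding, linear or nonlinear, into any $\R^N$. Hence there is no inertial manifold (Theorem \ref{main}).
\item On any bounded Lipschitz domain, for all but countably many $\eta<\nu_*/\mu_1$, the attractor lies in no finite-dimensional $C^1$ manifold or Lipschitz graph. For \eqref{ueq}--\eqref{peq} on a smooth uniformly convex domain with $n\ge2$, one more inequality on the kinetics removes the exceptional set (Theorem \ref{main2}).
\item The hypotheses hold in three open parameter regimes of \eqref{ueq}--\eqref{peq}: slow adaptation, a weak memristor with long memory, and a strongly active memristor (Proposition \ref{reg}). For \eqref{fhn} on an interval, with $r<2$ and small $q$, the threshold $\nu_*$ is sharp (Corollary \ref{sharp}).
\end{enumerate}

The mechanism is a reversal of the usual order of the Fourier modes. Let $\omega$ be the relaxation rate of the slowest variable. Negative feedback through $u$ speeds up the relaxation, but diffusion suppresses this feedback on short spatial scales. The leading eigenvalues of the modes at rest therefore \emph{increase} to $-\omega$, and fine patterns outlive coarse ones. The main task is to show that the attractor excites infinitely many of these modes, although the kinetics cannot be perturbed. We do so by analytic continuation in the diffusion coefficient down to $\eta=0$, where the amplitudes turn out to be nonzero binomial coefficients.

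The idea of using a connecting orbit that enters a sink along infinitely many modes is due to Mora and Sol\`a-Morales \cite{MS1}, and theirs is the closest earlier work. They perturb the nonlinearity of a damped wave equation to exclude invariant $C^1$ manifolds. Orthogonal directions and the failure of the doubling property were used to exclude Lipschitz embeddings of attractors by Eden, Kalantarov and Zelik \cite{EKZ}. Our integral equations are of the classical Lyapunov-Perron type.

Section 2 gives the formulation. Section 3 constructs a family of connecting trajectories with estimates uniform in $\eta$. Sections 4 and 5 find their asymptotics on an interval and on general domains. Section 6 verifies the hypotheses, and Section 7 proves the main results.

\section{\textbf{Formulation and Hypotheses}}

We treat all systems of the form
\begin{equation}\label{pb}
g_t=\eta P\Delta g+F(g),\qquad g=(u,y)\in\R\times\R^m,\qquad P=\operatorname{diag}(1,0,\dots,0),
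\end{equation}
with $F$ real analytic and the Neumann condition for $u$. The state space is $E=L^2(\gw,\R^{1+m})$, with norm $\|\cdot\|$. Our solutions are mild solutions in $X=C(\overline\gw,\R^{1+m})$, with norm $\|\cdot\|_\infty$. Both spaces are complexified when necessary. The distinct Neumann eigenvalues of $-\Delta$ are $0=\mu_0<\mu_1<\cdots$, and $\pi_j$ is the orthogonal projection onto the $j$-th eigenspace, acting on each component. We fix a real eigenfunction $\psi$ for $\mu_1$ with $\|\psi\|_\infty=1$.

\begin{definition}
The set $\K$ is the union of all real trajectories of \eqref{pb} which are defined for $t\in\R$ and bounded in $X$.
\end{definition}

\begin{definition}
A set $\mathscr M\subset E$ is a \emph{finite-dimensional Lipschitz manifold} if each of its points has a neighborhood in $\mathscr M$ which is bi-Lipschitz homeomorphic to a subset of some $\R^N$. It is an \emph{inertial manifold} if it is also closed, positively invariant, and attracts bounded sets exponentially.
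\end{definition}

This definition is deliberately wide. It includes the usual Lipschitz graphs over finite-dimensional subspaces. Every closed set that attracts bounded sets contains $\K$, because a bounded complete trajectory is a bounded invariant set. In particular any global attractor and any inertial manifold contain $\K$. We state our results for $\K$, so they do not depend on an existence theorem for the attractor. (The argument in \cite[Corollary 4.2]{You} treats the embedding $L^4(\gw)\subset L^2(\gw)$ as compact, which it is not. We do not use that argument.)

A set has finite Assouad dimension exactly when it is \emph{doubling}, which means that each of its balls can be covered by a fixed number of balls of half the radius. Subsets of $\R^N$ are doubling, and the property is bi-Lipschitz invariant \cite{Rob}.

\begin{proposition}[{\cite[Section 4]{Ni}}]\label{heat}
The Neumann Laplacian generates on $C(\overline\gw)$ a compact $C_0$-semigroup of contractions, holomorphic of angle $\pi/2$.
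\end{proposition}

The semigroup is bounded on each smaller sector, since it is contractive in $L^2$ and $e^{\Delta}$ maps $L^2$ to $C(\overline\gw)$. Thus for every $\phi<\pi$,
\begin{equation}\label{sect}
\|(z-\Delta)^{-1}\|_{\mathcal L(C(\overline\gw))}\le C_\phi/|z|,\qquad |\arg z|\le\phi .
\end{equation}

At a zero of $F$ we write
\[
A=DF=\begin{pmatrix}-p&\mathbf a\\ \mathbf b&B\end{pmatrix},\qquad Y(z)=z+p-\mathbf a(z-B)^{-1}\mathbf b,\qquad L=\eta P\Delta+A .
\]
On the $j$-th eigenspace $L$ acts as the matrix $A-\eta\mu_jP$, and
\begin{equation}\label{det}
\det(z-A+\nu P)=\det(z-A)+\nu\det(z-B)=(Y(z)+\nu)\det(z-B).
\end{equation}
We consider two zeros of $F$, the \emph{resting state} $g^*$ and the \emph{threshold state} $g^\circ$, and mark the corresponding objects by $*$ and $\circ$. Eigenvalues are counted with algebraic multiplicity.

\begin{itemize}
\item[(H1)] There are $0<\omega<\theta$ such that, in the half-plane $\re z\ge-\theta$, the matrix $B^*$ has exactly one eigenvalue, namely $-\omega$, and each matrix $A^*-\nu P$, $\nu\ge0$, has exactly one eigenvalue $\gl(\nu)$. Moreover $\gl_0:=\gl(0)$ satisfies $-\theta<\gl_0<-\omega$.
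\item[(H2)] There is $\vartheta\ge0$ such that, in the half-plane $\re z>\vartheta$, the matrix $B^\circ$ has no eigenvalue, each matrix $A^\circ-\nu P$, $\nu\ge0$, has at most one eigenvalue $\sigma(\nu)$, and $\sigma_0:=\sigma(0)$ exists.
\item[(H3)] The equation $\chi'=F(\chi)$ has a solution for which the limits
\[
e^\circ=\lim_{t\to-\infty}e^{-\sigma_0t}(\chi(t)-g^\circ),\qquad e^*=\lim_{t\to\infty}e^{-\gl_0t}(\chi(t)-g^*)
\]
exist and are nonzero.
\end{itemize}

The inequality $\gl_0<-\omega$ expresses negative feedback. The vectors $e^\circ$ and $e^*$ are eigenvectors for $\sigma_0$ and $\gl_0$. We define
\[
\nu_*=-\lim_{z\downarrow\vartheta}Y^\circ(z).
\]

\begin{lemma}\label{mono}
The function $\gl(\nu)$ is real analytic and strictly increasing on $[0,\infty)$, with limit $-\omega$. One has $0<\nu_*\le\infty$, and $\sigma(\nu)$ exists exactly on $[0,\nu_*)$, where it is real analytic and strictly decreasing.
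\end{lemma}

\begin{proof}
By uniqueness both eigenvalues are real and simple, hence analytic in $\nu$. By \eqref{det}, $-\omega$ is never an eigenvalue of $A^*-\nu P$, and by Rouch\'e's theorem one eigenvalue tends to $-\omega$ as $|\nu|\to\infty$. The relation $\nu=-Y^*(\gl(\nu))$ shows that $\gl$ is injective. This proves the first statement. On $(\vartheta,\infty)$ the function $Y^\circ$ has the single simple zero $\sigma_0$, tends to $+\infty$, and takes each negative value at most once. So it is negative and increasing on $(\vartheta,\sigma_0)$, which proves the second statement.
\end{proof}

Let $e(\nu)$ be the eigenvector $(1,(\sigma(\nu)-B^\circ)^{-1}\mathbf b^\circ)$ of $A^\circ-\nu P$, multiplied by a fixed constant so that $e(0)=e^\circ$. Let $\Pi$ be the product of $\pi_0$ and the spectral projection of $A^\circ$ for $\sigma_0$. It has rank one and commutes with $L^\circ$ for every $\eta$.

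\section{\textbf{Uniform Estimates and Connecting Trajectories}}

In Sections 3 to 5 we assume (H1)--(H3). Fix $\eta_1>0$ with $\eta_1\mu_1<\nu_*$, and fix $\ve>0$ with $8\ve<\min\{\omega,\sigma(\eta_1\mu_1)\}$. The diffusion coefficient will range over a thin complex sector that includes its vertex:
\[
\Sigma=\{0\}\cup\{\nu\ne0:|\arg\nu|\le\varsigma\},\qquad \D=\{\eta\in\Sigma:|\eta|\le\eta_1\}.
\]
The operator $L$ is a bounded perturbation of $\eta P\Delta$. By Proposition \ref{heat} and the Dyson series, $e^{tL}$ is strongly continuous in $(t,\eta)\in[0,\infty)\times\D$, uniformly bounded for bounded $t$, and holomorphic in operator norm for $\re\eta>0$.

\begin{lemma}\label{lin}
If $\varsigma>0$ is small, the following hold for $t\ge0$, $\nu\in\Sigma$ and $\eta\in\D$.

\textup{(i)} The eigenvalue $\gl(\nu)$ and its spectral projection $\pp(\nu)$ extend holomorphically to $\Sigma$, and
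\[
|\gl(\nu)-\gl(|\nu|)|\le\ve,\qquad|\pp(\nu)|\le C,\qquad|e^{t(A^*-\nu P)}(1-\pp(\nu))|\le Ce^{-\theta t}.
\]

\textup{(ii)} $\|e^{tL^*}\|_{\mathcal L(X)}\le Ce^{-3\omega t/4}$.

\textup{(iii)} The functions $\sigma(\eta\mu_1)$ and $e(\eta\mu_1)$ extend holomorphically to $\D$, and
\[
|\sigma(\eta\mu_1)-\sigma(|\eta|\mu_1)|\le\ve,\qquad\|e^{tL^\circ}(1-\Pi)\|_{\mathcal L(X)}\le Ce^{(\sigma(|\eta|\mu_1)+\ve)t}.
\]
\end{lemma}

\begin{proof}
Step 1. At either state let $Z$ be the union of the spectra of $B$ and of all $A-\nu P$, $\nu\ge0$. It is closed by \eqref{det}. Considering numerical ranges, it lies in a half-strip $\{\re z\le C,\ |\operatorname{Im}z|\le C\}$. Let $\mathcal R$ be a closed set disjoint from $Z$ which, outside a bounded set, lies in $|\arg z|\le3\pi/4$. On $\mathcal R$ the function $Y(z)=z+O(1)$ omits $(-\infty,0]$. Hence $|Y(z)|\ge(1+|z|)/C$ and $|\arg Y(z)|\le\phi$ there, for some $\phi<\pi$. Eliminating $y$ reduces the inversion of $z-L$ to that of $Y(z)-\eta\Delta$. For $\varsigma<\pi-\phi$, \eqref{sect} therefore gives
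\begin{equation}\label{res}
\|(z-L)^{-1}\|_{\mathcal L(X)}+|(z-A+\nu P)^{-1}|\le\frac{C}{1+|z|},\qquad z\in\mathcal R,\quad\eta,\nu\in\Sigma .
\end{equation}
For $t\ge1$ we insert this in the Cauchy integral for the semigroup. The contour is a long vertical segment continued by two rays into the left half-plane.

Step 2. At $g^*$ we have $Z\cap\{\re z\ge-\theta\}=[\gl_0,-\omega]$. The contour through $-3\omega/4$ gives (ii). The contour through $-\theta$, together with a small loop around $[\gl_0,-\omega]$, gives the last two bounds in (i). No eigenvalue crosses the loop as $\nu$ varies in $\Sigma$, so it encloses exactly one eigenvalue, which is holomorphic in $\nu$. Since $\gl(\nu)\to-\omega$ as $|\nu|\to\infty$, the first bound in (i) follows by decreasing $\varsigma$.

Step 3. The statements on $\sigma$ and $e$ follow from analyticity on $[0,\eta_1\mu_1]$. At $g^\circ$ the contour through $\sigma_0+\ve/2$ gives the last bound in (iii) for $|\eta|\le\eta_0$, with $\eta_0$ small. For real $\eta\in[\eta_0,\eta_1]$, the spectrum of $L^\circ$ in $\re z>\vartheta$ consists of the numbers $\sigma(\eta\mu_j)$ with $\eta\mu_j<\nu_*$, and $\Pi$ is the spectral projection for $\sigma_0$. The semigroup is analytic, so for some $t_0>0$,
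\[
\|e^{t_0L^\circ}(1-\Pi)\|_{\mathcal L(X)}<e^{(\sigma(|\eta|\mu_1)+\ve)t_0}.
\]
By norm continuity this persists for nearby complex $\eta$, and it can be iterated in time. We cover $[\eta_0,\eta_1]$ by finitely many such neighborhoods and decrease $\varsigma$ once more.
\end{proof}

A function of $\eta\in\D$ and of a complex number $s$, $|s|\le s_0$, will be called \emph{regular} if it is continuous and is holomorphic in each variable in the interior of the range of that variable.

\begin{theorem}\label{fam}
There are $s_0>0$ and solutions $g(t;\eta,s)\in X$, $t\in\R$, of the complexified equation \eqref{pb}, regular for each $t$ and real for real $\eta,s$, with the following properties.

\textup{(i)} They are uniformly bounded, tend to $g^\circ$ as $t\to-\infty$, and $g(t;\eta,0)=\chi(t)$.

\textup{(ii)} The difference $h=g-g^*$ satisfies
\begin{equation}\label{heq}
h_t=L^*h+Mh,\qquad\|h(t)\|_\infty+\|M(t)\|_\infty\le Ce^{-\omega t/2}\quad(t\ge0),
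\end{equation}
where $M=\int_0^1DF(g^*+\tau h)\,d\tau-A^*$ and $C$ does not depend on $\eta,s$.

\textup{(iii)} There is a real analytic function $\varpi$ with $\varpi(0)=0$ such that, for real $s$,
\begin{equation}\label{zero}
g(t;0,s)(x)=\chi\big(t+\sigma_0^{-1}\log(1+\varpi(s)+s\psi(x))\big).
\end{equation}
\end{theorem}

\begin{proof}
Extend $F$ holomorphically to a neighborhood of a compact convex set containing the orbit $\chi$. All the solutions below stay in this neighborhood.

Step 1. Put $g=\chi+z$ and $G(t,z)=F(\chi(t)+z)-F(\chi(t))-A^\circ z$. For $t\le-T$ we solve
\begin{equation}\label{LP}
\begin{split}
z(t)=se^{\sigma(\eta\mu_1)t}e(\eta\mu_1)\psi&+\int_{-\infty}^te^{(t-\tau)L^\circ}(1-\Pi)G(\tau,z(\tau))\,d\tau\\
&-\int_t^{-T}e^{\sigma_0(t-\tau)}\Pi G(\tau,z(\tau))\,d\tau .
\end{split}
\end{equation}
Let $\sigma_-=\sigma(|\eta|\mu_1)-\ve$, so that $7\ve<\sigma_-<\sigma_0$, and use the norm $\sup_{t\le-T}e^{-\sigma_-t}\|z(t)\|_\infty$. The first term of \eqref{LP} has norm at most $C|s|$. On the unit ball, $G(t,\cdot)$ has Lipschitz constant at most $Ce^{7\ve t}$, and $G(t,0)=0$. By Lemma \ref{lin}(iii), the two integrals define a map with Lipschitz constant at most $Ce^{-7\ve T}$, uniformly in $\eta$. For large $T$ and small $s_0$ there is thus a unique fixed point in the unit ball, and its norm is $O(|s|)$. The Picard iterates are regular by dominated convergence and converge uniformly. So the fixed point is regular.

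Step 2. By Lemma \ref{lin}(ii) and the variation of constants formula, there is a ball about $g^*$ in $X$, independent of $\eta$, from which solutions converge to $g^*$ at the rate $e^{-\omega t/2}$. The orbit $\chi$ enters its interior at some time $T'$. Continue $g$ from $-T$ to $T'$. By the Gronwall inequality $\|g-\chi\|_\infty\le C|s|$ there, so $g$ enters the ball if $s_0$ is small. Picard iteration on successive time intervals preserves regularity. This proves (i) and (ii).

Step 3. Let $\eta=0$. For small real $\varpi$ and $s$, the function
\[
\tilde z(t)=\chi\big(t+\sigma_0^{-1}\log(1+\varpi+s\psi)\big)-\chi(t)
\]
solves $\tilde z'=A^\circ\tilde z+G(t,\tilde z)$, and $e^{-\sigma_0t}\tilde z(t)\to(\varpi+s\psi)e^\circ$ as $t\to-\infty$. Since $\Pi e^\circ=e^\circ$ and $\Pi(\psi e^\circ)=0$, it satisfies \eqref{LP} provided $\Pi\tilde z(-T)=0$. For large $T$ we have $\Pi\chi'(-T)\ne0$, so this scalar equation has an analytic solution $\varpi(s)$ with $\varpi(0)=0$. For small $s$ the function $\tilde z$ lies in the unit ball. Uniqueness gives \eqref{zero}.
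\end{proof}

For real $\eta>0$ and real $s$, all the points $g(t;\eta,s)$ belong to $\K$. We expand $h=\sum_ks^kh_k$ and $M=\sum_ks^kM_k$. The Cauchy estimates give
\begin{equation}\label{cau}
\|h_k(t)\|_\infty+\|M_k(t)\|_\infty\le Cs_0^{-k}e^{-\omega t/2},\qquad t\ge0 .
\end{equation}
By \eqref{zero} and (H3),
\begin{equation}\label{prof}
\lim_{t\to\infty}e^{-\gl_0t}h(t;0,s)=(1+\varpi(s)+s\psi)^{\gl_0/\sigma_0}\,e^* .
\end{equation}
Differentiating $\chi'=F(\chi)$ shows that $e^{-\gl_0t}\chi^{(i)}(t)\to\gl_0^ie^*$ for $i\ge1$. Hence \eqref{prof} also holds for each Taylor coefficient in $s$. The exponent $\gl_0/\sigma_0$ is negative, and therefore
\begin{equation}\label{bin}
\binom{\gl_0/\sigma_0}{k}\ne0\qquad\text{for all }k\ge0 .
\end{equation}

\section{\textbf{Higher-Order Harmonics on a Cable}}

In this section $\gw=(0,\ell)$, $\mu_k=(k\pi/\ell)^2$ and $\psi=\cos(\pi x/\ell)$. Let $\T_k$ be the range of $\pi_0+\dots+\pi_k$, the cosine polynomials of degree at most $k$. We write $\gl_k=\gl(\eta\mu_k)$.

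\begin{lemma}\label{amp}
For every $k\ge0$ and $\eta\in(0,\eta_1)$, the limit $\Gamma_k(\eta)=\lim_{t\to\infty}e^{-\gl_kt}h_k(t)$ exists and is a constant vector times $\cos(k\pi x/\ell)$. The zeros of $\Gamma_k$ in $(0,\eta_1)$ are isolated.
\end{lemma}

\begin{proof}
Consider the holomorphic $X$-valued functions of $s$ whose $k$-th Taylor coefficient lies in $\T_k$ for every $k$. This class contains the first term of \eqref{LP}. It is preserved by composition with $F$, by the linear semigroups, by $\Pi$, and by uniform limits. Hence $h_k(t)\in\T_k$, and
\[
h_k'=L^*h_k+R_k,\qquad R_k=\sum_{i=0}^kM_{k-i}h_i\in\T_k .
\]
Let $\eta\in\D$. By Lemma \ref{mono} and Lemma \ref{lin}(i), the norm of $e^{tL^*}$ on $\T_k$ is at most $C_ke^{(\gl(|\eta|\mu_k)+\ve)t}$. These exponents are nondecreasing in $k$, and the $M_i$ are integrable in time by \eqref{cau}. Induction on $k$ and the Gronwall inequality yield
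\[
\|h_k(t)\|\le C_ke^{(\gl(|\eta|\mu_k)+\ve)t},\qquad\|e^{-\gl_kt}R_k(t)\|\le C_ke^{(2\ve-\omega/2)t}\le C_ke^{-\omega t/4}.
\]
Consequently
\begin{equation}\label{Gam}
\Gamma_k(\eta):=\lim_{t\to\infty}e^{-\gl_kt}\pp(\eta\mu_k)\pi_kh_k(t)=\pp(\eta\mu_k)\pi_k\Big[h_k(0)+\int_0^\infty e^{-\gl_kt}R_k(t)\,dt\Big]
\end{equation}
is continuous on $\D$ and holomorphic in its interior. For real $\eta>0$, all the other eigenvalues of $L^*$ on $\T_k$ have real part less than $\gl_k$. The remaining components of $e^{-\gl_kt}h_k(t)$ then tend to zero, so \eqref{Gam} is the limit in the statement.

At $\eta=0$ we use \eqref{prof}. The coefficient of $s^k$ on its right side is a polynomial of degree $k$ in $\psi$, and only the top term survives the projection $\pi_k$. Thus $\Gamma_0(0)=e^*$ and
\[
\Gamma_k(0)=2^{1-k}\binom{\gl_0/\sigma_0}{k}\cos\frac{k\pi x}{\ell}\;e^*\ne0,\qquad k\ge1 .
\]
So $\Gamma_k$ does not vanish identically in the connected interior of $\D$.
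\end{proof}

Next we let the amplitude $s$ decrease as time increases. The rate of decrease selects one harmonic.

\begin{theorem}\label{curves}
Let $\eta\in(0,\eta_1)$ and suppose that $\Gamma_k(\eta)\ne0$ for all $k$. Then for infinitely many $k$ there is a continuous curve $\zeta_k(t)\in\K\setminus\{g^*\}$, defined for large $t$, such that
\[
\zeta_k(t)\to g^*,\qquad\frac{\zeta_k(t)-g^*}{\|\zeta_k(t)-g^*\|}\to\frac{\Gamma_k(\eta)}{\|\Gamma_k(\eta)\|}\qquad\text{as }t\to\infty .
\]
These limiting directions are mutually orthogonal in $E$.
\end{theorem}

\begin{proof}
The sequence $\gl_i$ is bounded. For all $\tau>0$ outside a countable set, $\gl_i-i\tau$ therefore attains its maximum $\Lambda$ at a single index $i=k(\tau)$. Since $\gl_i$ is strictly increasing, $k(\tau)\to\infty$ as $\tau\to0$. Fix such a $\tau$, put $k=k(\tau)$, and choose $K\ge k$ with $-(K+1)\tau<\Lambda$. Let $\zeta_k(t)=g(t;\eta,e^{-\tau t})$. By \eqref{cau} and Lemma \ref{amp},
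\[
\zeta_k(t)-g^*=\sum_{i=0}^Ke^{(\gl_i-i\tau)t}\big(\Gamma_i(\eta)+o(1)\big)+O(e^{-(K+1)\tau t})=e^{\Lambda t}\big(\Gamma_k(\eta)+o(1)\big).
\]
Different cosines are orthogonal, and the theorem follows.
\end{proof}

\section{\textbf{Cascading Trajectories on General Domains}}

On a general domain a product of eigenfunctions need not be a finite sum of eigenfunctions, so the triangular structure of Section 4 is lost. We look instead for a single trajectory that moves to ever higher modes.

\begin{definition}
A trajectory $g^*+h(t)$ in $\K$ is \emph{cascading} if
\[
\limsup_{t\to\infty}\frac{\log\|h(t)\|}{t}=-\omega,\qquad\text{while}\qquad\limsup_{t\to\infty}\frac{\log\|\pi_jh(t)\|}{t}<-\omega\quad\text{for every }j .
\]
\end{definition}

For $N\ge0$ let $Q=\sum_{j>N}\pp(\eta\mu_j)\pi_j$, which is a bounded projection in $E$. We again write $\gl_j=\gl(\eta\mu_j)$.

\begin{lemma}\label{def}
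For every $N$ there is a regular $E$-valued function $D_N(\eta,s)$ with the following properties for real $\eta\in[0,\eta_1]$.

\textup{(i)} If $D_N(\eta,s)=0$, then $\|h(t)\|\le Ce^{\gl_Nt}$ for $t\geq 0$, with $C$ independent of $s$, and $\|Qh(t)\|=o(e^{\gl_Nt})$.

\textup{(ii)} If $\eta>0$ and $\|h(t)\|=O(e^{\gl_Nt})$, then $D_N(\eta,s)=0$.

\textup{(iii)} If $\eta>0$ and $D_N(\eta,\cdot)\not\equiv0$ for every $N$, then $\K$ contains a cascading trajectory.
\end{lemma}

\begin{proof}
Put $U(t)=e^{tL^*}(1-Q)$ for $t\ge0$ and $U(t)=-\sum_{j>N}e^{\gl_jt}\pp(\eta\mu_j)\pi_j$ for $t<0$. These operators are strongly continuous in $\eta\in\D$ and holomorphic in the interior. With $\gl_+=\gl(|\eta|\mu_N)+\ve$, Lemma \ref{lin}(i) gives
\[
\|U(t)\|_{\mathcal L(E)}\le Ce^{\gl_+t}\quad(t\ge0),\qquad\|U(t)\|_{\mathcal L(E)}\le Ce^{(\gl_+-2\ve)t}\quad(t<0).
\]
Regarding $M$ as given, consider the linear equation
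\begin{equation}\label{lev}
\tilde h(t)=U(t-T)h(T)+\int_T^\infty U(t-\tau)M(\tau)\tilde h(\tau)\,d\tau,\qquad t\ge T .
\end{equation}
In the norm $\sup_{t\ge T}e^{-\gl_+t}\|\tilde h(t)\|$, the integral operator has norm at most $Ce^{-\omega T/4}$ by \eqref{heq}. Fix $T$ so that this is less than $1/2$. The Neumann series gives a unique solution, and it is regular. For real $\eta$ the same estimates hold with $\ve=0$, so $\|\tilde h(t)\|\le Ce^{\gl_Nt}$ in that case. Define
\[
D_N(\eta,s)=h(T)-\tilde h(T).
\]

Both $h$ and $\tilde h$ solve the linear equation in \eqref{heq}. If $D_N=0$ they coincide, and $Qh(t)$ is the part of the integral in \eqref{lev} over $\tau>t$. This is $O(e^{(\gl_N-\omega/2)t})$, which proves (i).

Under the assumption of (ii), apply the variation of constants formula to $Qh$ on $[t,t']$. The boundary term at $t'$ is $O(e^{(\gl_N-\gl_{N+1})t'})$, which tends to zero. Hence $h$ solves \eqref{lev}, and $h=\tilde h$.

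For (iii), each $D_N(\eta,\cdot)$ has at most countably many zeros in $|s|<s_0$. Choose a real $s$ that avoids all of them. By (ii), $\|h(t)\|$ is not $O(e^{\gl_Nt})$ for any $N$, so its exponential rate is at least $-\omega$. On the other hand $\|e^{tL^*}\|_{\mathcal L(E)}\le Ce^{-\omega t}$, and the Gronwall inequality gives $\|h(t)\|\le Ce^{-\omega t}$. Then $\|Mh\|\le Ce^{-3\omega t/2}$. Projecting \eqref{heq}, we see that the rate of $\pi_jh$ is at most $\max\{\gl_j,-3\omega/2\}<-\omega$.
\end{proof}

\begin{theorem}\label{casc}
Let $\gw$ be any bounded Lipschitz domain. For all but countably many $\eta\in(0,\nu_*/\mu_1)$, the set $\K$ contains a cascading trajectory.
\end{theorem}

\begin{proof}
Suppose that $D_N(0,s)=0$ for all small real $s$. By Lemma \ref{def}(i) and \eqref{prof}, the function $(1+\tilde s\psi)^{\gl_0/\sigma_0}$ lies in the range of $\pi_0+\dots+\pi_N$, where $\tilde s=s/(1+\varpi(s))$ fills a neighborhood of zero. Differentiating in $\tilde s$ and using \eqref{bin}, we find that all powers of $\psi$ lie in this finite-dimensional space. But they are linearly independent, since the range of $\psi$ is a nondegenerate interval.

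Hence $D_N(0,s_N)\ne0$ for some $s_N$. By regularity the zeros of $D_N(\cdot,s_N)$ in $(0,\eta_1)$ are isolated. Outside the union of these zero sets, Lemma \ref{def}(iii) applies. Finally let $\eta_1$ increase to $\nu_*/\mu_1$ along a sequence.
\end{proof}

For the memristive system, curvature of the boundary can replace the analytic continuation. Write $\chi=(\bar u,\bar v,\bar w,\bar\rho)$ and consider the condition
\begin{equation}\tag{H4}
\omega=r,\qquad\sup\bar u<0,\qquad a-3b\sup\bar u-\frac{\beta}{1-r}>\frac{2k_1}{k_2}\sup|\vp'(\bar\rho)| .
\end{equation}

\begin{theorem}\label{conv}
Let \eqref{ueq}--\eqref{peq} satisfy \textup{(H1)--(H4)}. Let $n\ge2$ and let $\partial\gw$ be smooth with positive principal curvatures. Then $\K$ contains a cascading trajectory for every $\eta\in(0,\nu_*/\mu_1)$.
\end{theorem}

\begin{proof}
Step 1. We claim that $\pi_j\psi^2\ne0$ for infinitely many $j$. Otherwise $\Delta\psi^2=2|\nabla\psi|^2-2\mu_1\psi^2$ satisfies the Neumann condition. Differentiating $\partial_{\mathbf n}\psi=0$ along the boundary gives $\partial_{\mathbf n}|\nabla\psi|^2=-2\,\mathrm{II}(\nabla\psi,\nabla\psi)$, where $\mathrm{II}$ is the second fundamental form. Hence $\nabla\psi=0$ on $\partial\gw$, and some derivative of $\psi$ is a Dirichlet eigenfunction with eigenvalue $\mu_1$. This is impossible, because for $n\ge2$ the first Dirichlet eigenvalue is strictly larger than $\mu_1$ \cite{Fi}.

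Step 2. Take $\eta_1>\eta$. By Lemma \ref{def}(iii) it suffices to derive a contradiction from $D_N(\eta,\cdot)\equiv0$. In that case Lemma \ref{def}(i) and the Cauchy estimates show that $h_1$ and $h_2$ are bounded on $\R$ and are $O(e^{\gl_Nt})$ in $E$ as $t\to\infty$. The linearization of \eqref{LP} at $s=0$ has spatially constant coefficients, so $h_1=\xi(t)\psi$ with $\xi\not\equiv0$. Also $\xi^u\not\equiv0$, since otherwise the other components, being bounded on $\R$, would vanish. The second coefficient satisfies
\[
h_2'=(\eta P\Delta+DF(\chi))h_2+\Theta(t)\psi^2,
\]
where $\Theta^w=\Theta^\rho=0$ and
\[
\Theta^u=(a-3b\bar u)(\xi^u)^2-k_1\vp'(\bar\rho)\xi^u\xi^\rho-k_1\delta\bar u(\xi^\rho)^2,\qquad\Theta^v=-\beta(\xi^u)^2 .
\]
For $j$ as in Step 1, put $\nu=\eta\mu_j$ and $z=\langle h_2,\pi_j\psi^2\rangle/\|\pi_j\psi^2\|^2$, componentwise. Then
\begin{equation}\label{zeq}
z'=(DF(\chi)-\nu P)z+\Theta .
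\end{equation}

Step 3. Choose $0<r_-<r<r_+<\min\{-\gl_N,1,k_2\}$ and set $|f|_*=\sup_{t\in\R}(e^{r_-t}+e^{r_+t})|f(t)|$. Both $|z|_*$ and $|\Theta|_*$ are finite. If $f'=-\kappa f+f_1$ with $\kappa\ne r_\pm$ and $|f|_*,|f_1|_*<\infty$, then
\[
\sup e^{r_\pm t}|f|\le|\kappa-r_\pm|^{-1}\sup e^{r_\pm t}|f_1| .
\]
Applied to the four components of \eqref{zeq}, this gives for large $\nu$
\[
|z^u|_*\le\frac C\nu(|z|_*+1),\qquad|z^v|_*\le C(|z^u|_*+1),\qquad|z^w|_*+|z^\rho|_*\le C|z^u|_* .
\]
Thus $z^u,z^w,z^\rho$ are $O(1/\nu)$ in this norm. Let $\hat f=\int_\R e^{rt}f\,dt$, so that $|\hat f|\le C|f|_*$ and $\widehat{f'}=-r\hat f$. The $w$-equation gives $\hat z^u=0$ exactly. The large term $\nu z^u$ therefore drops out of the integrated $u$-equation, and we obtain
\[
\hat z^v+\hat\Theta^u=O(1/\nu),\qquad(1-r)\hat z^v=\hat\Theta^v+O(1/\nu).
\]
Letting $j\to\infty$ yields $\hat\Theta^u+\hat\Theta^v/(1-r)=0$.

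On the other hand, multiply $(\xi^\rho)'=\xi^u-k_2\xi^\rho$ by $e^{rt}\xi^\rho$ and integrate. In $L^2(\R,e^{rt}dt)$ the norm of $\xi^\rho$ is then at most $(k_2-r/2)^{-1}<2/k_2$ times that of $\xi^u$. By (H4), $\hat\Theta^u+\hat\Theta^v/(1-r)>0$. This is the required contradiction.
\end{proof}

\section{\textbf{Parameter Regimes of the Neuron Models}}

For the models of Section 1 we have $B=-\operatorname{diag}(r_1,\dots,r_m)$ with $r_i>0$, and
\[
Y(z)=z+p+\sum_i\frac{\kappa_i}{z+r_i}.
\]
At an equilibrium of \eqref{ueq}--\eqref{peq}, $p=3bu^2-2au+k_1\vp(\rho)$, and the pairs $(r_i,\kappa_i)$ are, in some order,
\[
(1,\,2\beta u),\qquad(r,\,q),\qquad(k_2,\,k_1u\vp'(\rho)).
\]
We write $\kappa^\pm=\max\{\pm\kappa,0\}$.

\begin{lemma}\label{crit}
Hypothesis \textup{(H1)} holds with $\omega=r_1$ if, at $g^*$, one has $\kappa_1>0$, $r_1<\theta<r_i$ for $i\ge2$, and
\begin{equation}\label{c1}
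p>\theta+\frac{\kappa_1}{\theta-r_1}+\sum_{i\ge2}\frac{\kappa_i^-}{r_i-\theta}.
\end{equation}
Hypothesis \textup{(H2)} holds with $\nu_*=-Y^\circ(\vartheta)$ if, at $g^\circ$, some $\vartheta\ge0$ satisfies
\begin{equation}\label{c2}
\sum_i\frac{\kappa_i^+}{(\vartheta+r_i)^2}<1,\qquad Y^\circ(\vartheta)<0 .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{c1}, $\re(Y^*+\nu)>0$ on the line $\re z=-\theta$ and on large semicircles to its right. By the argument principle, $Y^*+\nu$ has as many zeros as poles in this half-plane, namely one. For $\nu=0$ the zero lies in $(-\theta,-r_1)$, since $Y^*(-\theta)>0$ and $Y^*(z)\to-\infty$ as $z\uparrow-r_1$.

By \eqref{c2}, the quantity $1-\sum_i\kappa_i|z+r_i|^{-2}$ is positive for $\re z>\vartheta$. It equals $\operatorname{Im}Y^\circ(z)/\operatorname{Im}z$ off the real axis and $(Y^\circ)'(z)$ on it. So $Y^\circ+\nu$ has at most one zero there, and it has one for $\nu=0$.
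\end{proof}

We use two standard facts on ordinary differential equations. First, suppose that $\sigma_0>0>\gl_0$ are simple eigenvalues lying strictly to the right of the other eigenvalues at the two equilibria. Then (H3) says that a branch of the strong unstable curve of $g^\circ$ enters the basin of $g^*$ outside its strong stable hypersurface. This persists under small smooth perturbations of the vector field.

Second, by Fenichel's theorem \cite{Fe}, a compact normally attracting piece of the critical manifold of a fast-slow system persists as a slow manifold, whose flow is a small smooth perturbation of the reduced flow. Each nearby solution approaches, at the fast rate, the slow solution through the base point of its stable fiber, as long as the latter stays in the piece.

When $\beta>a$, put $\mathcal C(u)=bu^3+(\beta-a)u^2$, and let $u_c=-2(\beta-a)/(3b)$ be its point of local maximum.

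\begin{proposition}\label{reg}
The system \eqref{ueq}--\eqref{peq} satisfies \textup{(H1)--(H3)} in each of the following regimes, and for all sufficiently close parameters. The parameters not mentioned are arbitrary and are fixed first.

\textup{(A) Slow adaptation.} Let $\beta>a$ and $q=q_0r$ with $q_0>0$. Suppose that $\mathcal C(u)+q_0(u-u_e)=\alpha+J_e$ has three distinct real roots, and that the smallest is less than $u_c$. Take $r$ sufficiently small, and then $k_1$ sufficiently small. Here $\omega=r$. If the middle root is less than $u_c/2$, then \textup{(H4)} holds as well.

\textup{(B) Long memory.} Let $\beta>a$ and $0<\alpha+J_e<\mathcal C(u_c)$. Take $k_2$ sufficiently small, and then $k_1$ and $q$ sufficiently small. Here $\omega=k_2$.

\textup{(C) Active memristor.} Let $r<\min\{1,k_2\}$ and take $c$ sufficiently negative. Here $\omega=r$.

The system \eqref{fhn} satisfies \textup{(H1)--(H3)} with $\nu_*=1-q/r$ if $0<r<2$ and $q>0$ is sufficiently small.
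\end{proposition}

\begin{proof}
The conditions of Lemma \ref{crit} are strict inequalities. So they persist for nearby parameters, as do (H3) and (H4).

(A) It suffices to treat $k_1=0$. Let $u^*$ and $u^\circ$ be the smallest and the middle root. Then $\mathcal C'(u^*)>0$ and $\mathcal C'(u^\circ)<-q_0$, so $u^*<u_c<u^\circ<0$. At an equilibrium $p+2\beta u=\mathcal C'(u)$. Hence there is a small $\theta>0$, independent of $r$, with
\begin{equation}\label{th}
p^*>\theta+\frac{2\beta|u^*|}{1-\theta},
\end{equation}
and \eqref{c1} holds for small $r$. Condition \eqref{c2} holds with $\vartheta=\sqrt q$, because $Y^\circ(\sqrt q)=\mathcal C'(u^\circ)+O(\sqrt r)$.

In the limit $r=0$ the variable $w$ is frozen at $w^\circ$. The $(u,v)$-system is cooperative for $u<0$, and it has a saddle at $u^\circ$ with a positive unstable eigenvector. The lower unstable branch therefore decreases to the next equilibrium $\tilde u<u_c$, given by $\mathcal C(\tilde u)=\mathcal C(u^\circ)$. Since $\mathcal C(u^\circ)=\mathcal C(u^*)-q_0(u^\circ-u^*)$, we have $\tilde u<u^*$. The branch $u<u_c$ of the critical curve $w=\alpha+J_e-\mathcal C(u)$ is normally attracting, and the reduced flow on it leads from $\tilde u$ to $u^*$. For small $r$, the unstable branch $\chi$ thus approaches a nonconstant solution on the slow curve, at a rate bounded away from zero. That solution converges to $g^*$ at the exact rate $\gl_0=O(r)$. This is (H3). Finally $\sup\bar u\to u^\circ$ as $r\to0$, and $u^\circ<u_c/2$ means $a-3bu^\circ-\beta>0$. This gives (H4).

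(B) For $q=k_1=0$, take $w=0$ and the two negative roots $u^*<u^\circ$ of $\mathcal C(u)=\alpha+J_e$. As in (A), there is a decreasing connection $\bar u$ from $u^\circ$ to $u^*$. Choose $\theta<\min\{1,r\}$ satisfying \eqref{th}. The eigenvalues of the $(u,v,w)$-system at rest then lie to the left of $-\theta$. Since $\delta>0$, we can take $k_2<\theta$ so small that
\[
u^*\vp'(u^*/k_2)=\gamma u^*+2\delta(u^*)^2/k_2>0 .
\]
The leading eigenvalue at rest is $-k_2$, and
\[
\lim_{t\to\infty}e^{k_2t}(\bar\rho(t)-\rho^*)=\int_\R e^{k_2t}(\bar u(t)-u^*)\,dt>0 .
\]
So (H3) holds for small $q$ and $k_1$. When they are small and positive, \eqref{c1} holds with $r_1=k_2$ and $\kappa_1>0$, and \eqref{c2} holds with $\vartheta=0$.

(C) Put $\epsilon=(k_1|c|)^{-1/2}$ and $(U,V,W,R)=(\epsilon u,\epsilon^2v,\epsilon w,\epsilon\rho)$. Up to polynomial terms of order $\epsilon$ on the right sides, the kinetics becomes
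\[
\epsilon^2U'=U(1-bU^2-k_1\delta R^2),\quad V'=-\beta U^2-V,\quad W'=qU-rW,\quad R'=U-k_2R .
\]
There are equilibria with $u^\circ=O(\epsilon^2)$ and $\epsilon u^*\to U_*=(b+k_1\delta/k_2^2)^{-1/2}$. At the second one all $\kappa_i$ are positive and $\epsilon^2p^*\to2bU_*^2$. So \eqref{c1} holds for any fixed $\theta\in(r,\min\{1,k_2\})$. At the first one $\epsilon^2p^\circ\to-1$, and \eqref{c2} holds with $\vartheta=1+\sqrt q$.

At $\epsilon=0$ the fast orbit runs from the origin to $U=b^{-1/2}$, with $V=W=R=0$. It lands on the attracting critical manifold $U=((1-k_1\delta R^2)/b)^{1/2}$. In the reduced flow, $R$ increases from $0$ to $R_*=U_*/k_2$ at an exponential rate larger than $k_2$, and the leading eigenvalue is $-r$. Using $U-U_*=R'+k_2(R-R_*)$ and integrating by parts,
\[
\int_0^\infty e^{rt}(U-U_*)\,dt=R_*+(k_2-r)\int_0^\infty e^{rt}(R-R_*)\,dt\le\frac{U_*}{k_2}.
\]
Therefore
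\[
\lim_{t\to\infty}e^{rt}\Big(W-\frac{qU_*}{r}\Big)=-\frac{qU_*}{r}+q\int_0^\infty e^{rt}(U-U_*)\,dt\le qU_*\Big(\frac1{k_2}-\frac1r\Big)<0 .
\]
The reduced orbit avoids the strong stable hypersurface, and (H3) follows for small $\epsilon$.

For \eqref{fhn} take $u^\circ=0$ and $u^*=(1-q/r)^{1/2}$. For small $q$, Lemma \ref{crit} applies with $\theta\in(r,2)$ and $\vartheta=0$. In the variables $(u,w/q)$ the kinetics is regular at $q=0$. There $\lim e^{rt}(w/q-1/r)=\int_\R e^{rt}(\bar u-1)\,dt<0$, which gives (H3).
\end{proof}

Regime (A), together with (H4), contains the classical values $a=3$, $b=1$, $\alpha=1$, $\beta=5$, $u_e=-1.6$, with $q_0=1/2$ and $J_e=0.3$. The three roots are then $-1$ and $(-1\pm\sqrt3)/2$. Its verification of (H1)--(H3) applies equally to the partly diffusive Hindmarsh-Rose equations without memristor. In regime (B) the slowest variable is the memristor itself, and the negative feedback comes from the assumption $\delta>0$. The typical parameter list in \cite{You} has $r=0.002$ and $k_2=6.5$ and leaves $c$ free, so it belongs to regime (C) when $c$ is sufficiently negative.

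\section{\textbf{Nonexistence of Inertial Manifolds}}

We now prove the main results. They apply to \eqref{ueq}--\eqref{peq} and to \eqref{fhn} in the regimes of Proposition \ref{reg}.

\begin{theorem}\label{main}
Let the system \eqref{pb} satisfy \textup{(H1)--(H3)}. There is an at most countable set $\mathcal Z$, depending only on the kinetics, with the following property. If $\gw$ is the interval $(0,\ell)$ or a cylinder $(0,\ell)\times\gw'$, and
\[
\eta\pi^2/\ell^2\in(0,\nu_*)\setminus\mathcal Z,
\]
then every neighborhood of $g^*$ in $\K$ has infinite Assouad dimension in $E$. Consequently $\K$, and any global attractor, has no bi-Lipschitz embedding into any $\R^N$ and lies in no finite-dimensional Lipschitz manifold. The system has no inertial manifold.
\end{theorem}

\begin{proof}
On a cylinder we use the solutions that depend only on the first coordinate, so it suffices to treat the interval. After scaling $x$, only $\eta/\ell^2$ matters. Let $\eta_1\mu_1$ increase to $\nu_*$ along a sequence, and let $\mathcal Z$ collect the values $\eta\mu_1$ at which one of the corresponding functions $\Gamma_k$ vanishes. It is at most countable by Lemma \ref{amp}.

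Given $J$, take $J$ of the curves in Theorem \ref{curves}. For every small $\varrho>0$, each of them meets the sphere $\|g-g^*\|=\varrho$. The mutual distances of these $J$ points are $(\sqrt2+o(1))\varrho$ as $\varrho\to0$. At least $J$ balls of radius $\varrho/2$ are therefore needed to cover the closed ball of radius $\varrho$ about $g^*$ in $\K$. Since $J$ is arbitrary, no neighborhood of $g^*$ in $\K$ is doubling. The remaining statements follow from Section 2.
\end{proof}

\begin{theorem}\label{main2}
Let \eqref{pb} satisfy \textup{(H1)--(H3)} and let $\gw$ be any bounded Lipschitz domain. For all but countably many $\eta\in(0,\nu_*/\mu_1)$ there are points $g_i\in\K\setminus\{g^*\}$, converging to $g^*$, such that
\begin{equation}\label{obs}
|\Phi(g_i)-\Phi(g^*)|=o(\|g_i-g^*\|)
\end{equation}
for every $N$ and every map $\Phi:E\to\R^N$ which is Fr\'echet differentiable at $g^*$. In particular no bounded linear map of finite rank is bi-Lipschitz on $\K$. The set $\K$ lies in no Lipschitz graph over a finite-dimensional subspace of $E$ and in no finite-dimensional $C^1$ submanifold of $E$.

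Under the assumptions of Theorem \ref{conv}, these conclusions hold for every $\eta\in(0,\nu_*/\mu_1)$.
\end{theorem}

\begin{proof}
Theorem \ref{casc} or Theorem \ref{conv} provides a cascading trajectory. Choose $t_i\to\infty$ with $t_i^{-1}\log\|h(t_i)\|\to-\omega$, and put $g_i=g^*+h(t_i)$. Then $\|\pi_jh(t_i)\|/\|h(t_i)\|\to0$ for every $j$. So the unit vectors $h(t_i)/\|h(t_i)\|$ converge weakly to zero. Since $D\Phi(g^*)$ has finite rank, \eqref{obs} follows. For a Lipschitz graph, the projection onto its base would contradict \eqref{obs}. For a $C^1$ submanifold, the orthogonal projection onto its tangent space at $g^*$ would do so.
\end{proof}

The next corollary shows that the threshold in Theorem \ref{main} cannot be improved in general.

\begin{corollary}\label{sharp}
Consider \eqref{fhn} on $(0,\ell)$ with $0<r<2$ and $q>0$ sufficiently small, and put $\ell_*=\pi\sqrt{\eta/(1-q/r)}$. If $\ell<\ell_*$, then $\K$ lies in the plane of constant functions. For all but countably many $\ell>\ell_*$, it lies in no finite-dimensional Lipschitz manifold.
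\end{corollary}

\begin{proof}
The second statement is Theorem \ref{main}. For the first, take $q<\min\{r,r^2\}$ and put $z=w-qu/r$. Direct calculation gives the familiar Lyapunov identity
\[
\frac{d}{dt}\int_0^\ell\Big[\frac\eta2u_x^2-\frac{1-q/r}{2}u^2+\frac{u^4}{4}+\frac{r}{2q}z^2\Big]dx=-\|u_t+z\|^2-\Big(\frac{r^2}{q}-1\Big)\|z\|^2 .
\]
A bounded complete trajectory is precompact in $H^1\times H^1$, by parabolic smoothing and the formula $w(t)=q\int_{-\infty}^te^{-r(t-\tau)}u(\tau)\,d\tau$. Its $\alpha$-limit set therefore consists of equilibria. Testing the stationary equation with $u-\pi_0u$ gives $\eta\|u_x\|^2\le(1-q/r)\|u-\pi_0u\|^2$. Since $\eta\mu_1>1-q/r$, all equilibria are constant.

The two nonzero equilibria are exponentially stable. At the origin, the matrix $A^\circ-\nu P$ has trace $1-\nu-r<0$ and determinant $r(\nu-1)+q>0$ for $\nu>1-q/r$. So the origin is hyperbolic, and its unstable manifold is one-dimensional and consists of constant functions. Every nonstationary trajectory in $\K$ lies on this manifold.
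\end{proof}

If all components diffuse, the spectral gap condition holds on an interval. Adding a small diffusion thus restores the classical theory. We show that it cannot give $C^1$ manifolds of bounded dimension.

\begin{corollary}\label{small}
Let $\gw=(0,\ell)$ and $\eta$ be as in Theorem \ref{main}. Let $\K_d$ be the set $\K$ for the system $g_t=(\eta P+dI)\Delta g+F(g)$ with Neumann conditions. For every $J$ there is $d_J>0$ such that, for $0<d<d_J$, every $C^1$ submanifold of $E$ containing $\K_d$ has dimension at least $J$.
\end{corollary}

\begin{proof}
Keep $\eta$ fixed. The new term multiplies the linear semigroups by the contractions $e^{dt\Delta}$, which commute with them, are strongly continuous in $d\ge0$, and fix the constants. Replace $\sigma(\eta\mu_1)$ by $\sigma(\eta\mu_1)-d\mu_1$ in \eqref{LP}. For $d\mu_1\le\ve$, Steps 1 and 2 of Theorem \ref{fam} then give a family with the same bounds, continuous in $d$.

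In the proof of Theorem \ref{curves}, choose $J$ values of $\tau$ with distinct indices $k(\tau)$, and one $K$ that serves for all of them. Replace $\gl_k$ by $\gl_k-d\mu_k$. For $k\le K$ and $d\mu_K\le\ve$, the integral in \eqref{Gam} converges uniformly, so the amplitudes are continuous in $d$. For small $d$ they remain nonzero, and the finitely many strict inequalities between exponents used in Lemma \ref{amp} and Theorem \ref{curves} remain valid. Thus $\K_d$ contains $J$ curves that reach $g^*$ along orthogonal directions. All these directions belong to the tangent space of the submanifold.
\end{proof}

\textbf{Conclusions}. In the regimes studied here, the nondiffusing variables of a nerve equation retain fine spatial patterns longer than coarse ones, and the passage from threshold to rest creates patterns at every scale. On a sufficiently long cable, apart from countably many lengths, this rules out every finite-dimensional Lipschitz manifold containing the attractor. It does so even for the FitzHugh-Nagumo system with weak recovery, which has a Lyapunov function and an attractor of finite fractal dimension. By \eqref{obs}, no finite set of measurements that are smooth on the state space determines the permanent states with Lipschitz stability.

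Three questions remain open. We do not know whether the countable exceptional sets are empty outside the case of Theorem \ref{conv}. On domains other than intervals and cylinders, we have not excluded Lipschitz manifolds that are neither graphs nor $C^1$. Finally, our hypotheses require a resting state and a threshold state, so they do not cover the bursting regime with a single unstable equilibrium.

\end{document}
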